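\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\sN}{\mathsf N}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\SRo}{SR_{\mathrm{or}}}

\begin{document}
\title{Hidden convexity and exactly optimal learning under every loss\\
in continuous-time mean-variance portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
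A portfolio learned from data has a random out-of-sample Sharpe ratio. We
determine how good its distribution can be in the continuous-time
mean-variance problem with unknown drift. For every number of assets, every
sample size and every increasing loss function of the logarithmic
Sharpe-ratio regret, we find the exact minimax risk over all learning
algorithms and a nonrandomized policy that attains it. The expected regret,
the cumulative regret, all exponential moments and the sample complexity at
every accuracy and confidence level are obtained in closed form. These
problems are not convex in the portfolio. We solve them by a change of
coordinates that makes the logarithmic cost, relative to the oracle, jointly
convex in the policy and the market, and by an isoperimetric inequality that
follows from it. The same convexity identifies the optimal reward bias for
general bounded hidden drifts: the posterior should be divided by the cost of
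the policy itself. This fixed point is unique, and policy iteration converges
to the optimal value at a dimension-free rate.
\end{abstract}

\section{Introduction}

The mean--variance problem of \citet{markowitz} has an explicit solution in
continuous time \citep{zhouli}. That solution depends on the market Sharpe
ratio, which even a long price record determines poorly \citep{merton}. For
one period, the resulting out-of-sample loss has been computed exactly for
many rules \citep{kanzhou}. A dynamic investor has many more rules to choose
from, since she can keep learning while she trades.

One approach is to fix a prior and solve the filtered control problem
\citep{defranco,au}. Another is reinforcement learning (RL) with randomized
policies, introduced for this problem by \citet{wangzhou}. \citet{huang}
prove that such an algorithm has sublinear regret in the Sharpe ratio. Most
recently, \citet{chen} combine the two approaches. They draw a Sharpe ratio
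from a distribution anchored at the Bayesian posterior and insert it into the
classical feedback rule. The distribution is tilted toward better outcomes, in
the spirit of reward-biased maximum likelihood estimation (RBMLE) of
\citet{kumarbecker}, and the tilt is scaled by the current value. Their
optimizer contains the unknown Sharpe ratio, for which an actor--critic scheme
learns a proxy. With one risky asset, the Sharpe ratio after $n$ episodes is
within $O_p(\log\log n/n)$ of the oracle's.

These guarantees concern particular algorithms. They leave open how well any
algorithm can do with a given amount of data, and how much randomization and
reward bias the best algorithm uses. The difficulty lies in the criterion.
The out-of-sample Sharpe ratio is computed conditionally on the training data,
and one then wants its mean or its quantiles over those data. Such a criterion
is a nonlinear function of conditional moments. It is not convex in the
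portfolio, and the usual Bayesian policy does not optimize it.

This paper answers both questions exactly. Write
\[
\cR_n=\log\frac{1+\SRo^2}{1+(SR_n)_+^2}
\]
for the regret after $n$ episodes in a market with $d$ risky assets. Our
contributions are the following.
\begin{itemize}
\item First, we find a hidden convexity (Theorem~\ref{thm:convex}). A policy
can be represented by a point $M$ of a Hilbert space so that, in the market
$\rho$, the logarithm of its quadratic cost relative to the oracle's is
$\Phi(M-\rho)$ for one convex function $\Phi$. Dynamic portfolio learning thus
becomes point estimation with a convex loss.

\item Second, we derive the optimal reward bias (Theorem~\ref{thm:bias}). For
any prior over bounded hidden-drift models, the expected logarithmic cost has
a unique minimizer. It is the only policy that is Bayes for the posterior
divided by its own cost. The corresponding policy iteration has optimality gap
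$O(1/k)$ after $k$ steps.

\item Third, we determine the minimax risk in the Black--Scholes market for
every $d$, every $n>0$ and every increasing loss of $\cR_n$
(Theorem~\ref{thm:minimax}). The main step is an isoperimetric inequality
for policies (Proposition~\ref{prop:sym}).

\item Fourth, we solve the principal cases in closed form
(Theorems~\ref{thm:moments} and~\ref{thm:pac}). The minimax expected regret is
\[
\frac{d}{n(1+b)}-\frac d2\log(1-b^2),\qquad
b=\frac{\sqrt{n^2+6n+1}-n-1}{2n},
\]
and an explicit RBMLE attains it. Regret at most $\varepsilon$ can be
guaranteed with probability $1-\delta$ if and only if
$n\ge\chi^2_{d,1-\delta}/\Psi_d^{-1}(\varepsilon)^2$, where $\Psi_d$ is the
function in \eqref{eq:Psi}.
\end{itemize}

Several ingredients come from other fields. The representation of a path
measure by a drift is due to \citet{follmer}. Averaging drifts to prove
geometric inequalities is the method of \citet{borell} and \citet{lehec}, and
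is a causal counterpart of displacement convexity \citep{mccann}. The Gaussian
extremality behind Theorem~\ref{thm:moments} is of the inverse Brascamp--Lieb
type \citep{barthe}; we prove the case needed here directly.

Our reduced problem is one of predictive density estimation. There, Bayes and
minimax rules are known for the expected Kullback--Leibler and
$\alpha$-divergences \citep{corcuera,liang,maruyama}. Those losses can be
minimized pointwise, whereas the mean and the quantiles of a R\'enyi
divergence, which we need, cannot. Adjusted priors also arise in portfolio
choice under smooth ambiguity \citep{mahayni}; see \citet{mackay} for a
mean--variance problem with ambiguity and learning. \citet{gurevich} and
\citet{jia} study sharp minimax regret for diffusion control problems with
additive costs.

Section~2 sets up the problem. Section~3 presents the convexity theorem and
the optimal reward bias. Section~4 gives the minimax results, and Section~5
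compares them with existing policies. Section~6 concludes. The proofs are
in the Appendix.

\section{Problem Formulation}

\subsection{Classical Benchmark}

We take the length of an episode as the unit of time. For a horizon $T$,
replace $\rho$ by $\rho\sqrt T$ below. There is a riskless asset with known
rate, and there are $d$ risky assets with excess returns
$\sigma(\rho\,dt+dW_t)$. Here $W$ is a Brownian motion in $\R^d$, $\sigma$ is
the positive definite square root of the covariance matrix, and $\rho\in\R^d$
is the unknown Sharpe ratio. Quadratic variation reveals $\sigma$, so the
investor observes
\[
Y_t=\rho t+W_t,\qquad 0\le t\le1 .
\]
A discounted dollar allocation $u_t$ gives the discounted wealth
$dX_t=v_t\cdot dY_t$, $X_0=x_0$, where $v_t=\sigma u_t$.

Fix a multiplier $w>x_0$. If $\rho$ is known, $\E(X_1-w)^2$ is minimized by
\begin{equation}\label{eq:feedback}
v_t=-M_t(X_t-w)
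\end{equation}
with $M_t\equiv\rho$. The minimum is $(x_0-w)^2e^{-|\rho|^2}$, and the oracle
Sharpe ratio is $\SRo=(e^{|\rho|^2}-1)^{1/2}$ \citep{zhouli}.

\subsection{Learning Algorithms and Regret}

A \emph{policy} for one episode is a pair $(v,\eta)$ of processes. They are
progressive for the filtration generated by $Y$, an independent random seed
and an independent Brownian motion $\widetilde W$. The gain and the normalized
shortfall of the policy are
\[
G=X_1-x_0=\int_0^1v_t\cdot dY_t+\int_0^1\eta_t\,d\widetilde W_t,
\qquad Z=\frac{X_1-w}{x_0-w}.
\]
The seed covers sampled actions, and $\eta$ covers the exploratory dynamics of
\citet{wangzhou} and \citet{chen}. Let $\PP_\rho$ and $\E_\rho$ refer to one
episode. The policy is \emph{admissible at} $\rho$ if
$\E_\rho\int_0^1(|v_t|^2+\eta_t^2)dt<\infty$.

\begin{definition}
Let $SR=\E_\rho G/\sqrt{\operatorname{Var}_\rho G}$. The Sharpe regret and the
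tracking regret of a policy are
\[
\cR(\rho)=\log\frac{1+\SRo^2}{1+SR_+^2},\qquad
\cT(\rho)=|\rho|^2+\log\E_\rho Z^2 .
\]
We put $SR=0$ if $G=0$. If the policy is not admissible at $\rho$, we put
$SR=0$ and $\cT=\infty$.
\end{definition}

Thus $e^{\cT}$ is the ratio of the investor's quadratic cost to the oracle's.
For an admissible policy, minimizing a quadratic gives
\begin{equation}\label{eq:scale}
\cR(\rho)=|\rho|^2+\log\min_{\lambda\ge0}\E_\rho(1-\lambda G)^2 .
\end{equation}
In all cases $0\le\cR\le\cT$.

Before the episode, the investor has observed the market for $n>0$ units of
time. Her trades do not affect prices. The maximum likelihood estimate from
this history is $m\sim N(\rho,I/n)$. A \emph{learning algorithm} $\cA$ is any
measurable rule that selects $w>x_0$ and a policy from the history and from
earlier independent random draws. The Sharpe ratio $SR_n$ and the regrets
$\cR_n,\cT_n$ of the selected policy are then random variables. We write
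$\mathbf P_\rho$ and $\mathbf E_\rho$ for their law and expectation. This
$SR_n$ is the quantity studied by \citet{chen}.

\section{Hidden Convexity and the Optimal Reward Bias}

In this section $\rho$ may be any deterministic path in $L^2([0,1];\R^d)$, with
norm $\|\rho\|$ in place of $|\rho|$ and with $dY_t=\rho_tdt+dW_t$. We write
\[
L_\rho=\frac{d\PP_\rho}{d\PP_0}
=\exp\Big\{\int_0^1\rho_t\cdot dY_t-\tfrac12\|\rho\|^2\Big\}.
\]

\subsection{Convex Representation}

A \emph{payoff} is a functional $Z\ge0$ of $Y$ such that $\E_0Z=1$ and
$\E_\rho Z^2<\infty$ for some $\rho$. Put
$\cT_Z(\rho)=\|\rho\|^2+\log\E_\rho Z^2$. The following reduction is standard;
the inefficiency of path dependence goes back to \citet{cox}.

\begin{lemma}\label{lem:reduce}
For every policy there is a payoff $Z$ with $\cT_Z\le\cT$. If only constant
$\rho$ are considered, $Z$ can be chosen as a function of $Y_1$. Conversely,
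every payoff is the shortfall of a nonrandomized policy of the form
\eqref{eq:feedback}. This policy does not depend on $\rho$ and satisfies
$\E_\rho\int_0^1|v_t|^2dt\le2(x_0-w)^2e^{3\|\rho\|^2}\E_\rho Z^2$.
\end{lemma}

Because of the logarithm, $\cT_Z$ is not convex in $Z$. We use instead the
process $M$ of \eqref{eq:feedback} as the coordinate, and we regard it as
driven by $B_t=-Y_t-\int_0^tM_sds$. Given a filtered probability space with a
$d$-dimensional Brownian motion $B$, let $\HH$ be the Hilbert space of
progressive $\R^d$-valued processes with $\|c\|^2=\E\int_0^1|c_t|^2dt<\infty$.
Define
\begin{equation}\label{eq:Phi}
\Phi(c)=\log\E\exp\Big\{\int_0^1c_t\cdot dB_t+\frac12\int_0^1|c_t|^2dt\Big\},
\qquad c\in\HH .
\end{equation}
The exponent is strictly convex in $c$, so H\"older's inequality shows that
$\Phi$ is convex, and strictly convex where finite. It is lower semicontinuous
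by Fatou's lemma, and $\Phi(c)\ge\|c\|^2/2$ by Jensen's inequality.

\begin{theorem}\label{thm:convex}
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For any countable family of payoffs $Z_i$, there are a space as above
and $M^i\in\HH$ such that $-B-\int_0^\cdot M^i_sds$ has law $Z_i\,d\PP_0$ and
\[
\cT_{Z_i}(\rho)=\Phi(M^i-\rho)\quad\text{for every }\rho .
\]
Payoffs that are functions of $Y_1$ can all be represented on the Wiener space
of $B$.
\item For any $M\in\HH$, the law of $-B-\int_0^\cdot M_sds$ has a density $Z$
with respect to Wiener measure, and $\cT_Z(\rho)\le\Phi(M-\rho)$ for every
$\rho$.
\item For payoffs $Z_1,\dots,Z_k$ and positive weights $\lambda_i$ with sum
one, there is a payoff $Z$ with
\begin{equation}\label{eq:BM}
\cT_Z\Big(\sum_i\lambda_i\rho_i\Big)\le\sum_i\lambda_i\cT_{Z_i}(\rho_i)
\quad\text{for all }\rho_1,\dots,\rho_k .
\end{equation}
\end{enumerate}
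\end{theorem}

With all $\rho_i$ equal, \eqref{eq:BM} says that one nonrandomized policy is at
least as good as a lottery over the $Z_i$ in every market at once. The freedom
to choose different $\rho_i$ is the source of the isoperimetric inequality in
Section~4.

\subsection{Value-Weighted Posterior and Policy Iteration}

Fix $C<\infty$. A \emph{model} $\vartheta$ is a probability law on the ball
$\{\|\rho\|\le C\}$. In this model the path $\rho$ is drawn from $\vartheta$,
independently of $W$, and is not observed. Examples are an unknown constant, an
unknown function of time, and a hidden Markov chain with unknown generator and
bounded levels. Put
\[
L_\vartheta=\int L_\rho\,\vartheta(d\rho),\qquad
J_Z(\vartheta)=\E_0[Z^2L_\vartheta],\qquad
Z_\vartheta=\frac{L_\vartheta^{-1}}{\E_0L_\vartheta^{-1}} .
\]
By the Cauchy--Schwarz inequality, $Z_\vartheta$ is the unique minimizer of the
cost $J_Z(\vartheta)$. It is the classical solution under partial information.

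Let $\Pi$ be any probability measure on models, such as the posterior at the
start of an episode. Up to a constant, the expected regret
$\int\log\{J_Z(\vartheta)/J_{Z_\vartheta}(\vartheta)\}\Pi(d\vartheta)$ equals
\[
I(Z)=\int\log J_Z(\vartheta)\,\Pi(d\vartheta).
\]
For a payoff with $I(Z)<\infty$, define
\begin{equation}\label{eq:update}
\mathsf U(Z)=Z_\nu,\qquad
\nu\ \propto\ \int\frac{\vartheta}{J_Z(\vartheta)}\,\Pi(d\vartheta).
\end{equation}
The update evaluates the current policy in each model and divides the
posterior by that cost. It then solves the ordinary Bayesian problem for the
reweighted posterior.

\begin{theorem}\label{thm:bias}
The functional $I$ has a unique minimizer $Z^*$, and $Z^*$ is the only fixed
point of $\mathsf U$. The iterates $Z_0=1$, $Z_{k+1}=\mathsf U(Z_k)$ satisfy
\[
0\le I(Z_k)-I(Z^*)\le\frac{72\,C^4}{k+2},\qquad k\ge1 .
\]
\end{theorem}

The first iterate is the usual Bayesian policy. Later iterates move weight
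toward the models in which the current policy has low cost. Hence a reward
bias scaled by the value, which \citet{chen} introduce as a design choice, is
required for optimality. Its exact form is \eqref{eq:update}, and it contains
no temperature parameter.

\begin{remark}
Independence of $\rho$ and $W$ cannot be dropped. For $d=1$, take the two
markets with likelihoods $L_\pm=(1+K\mathbf 1_{\{\pm Y_1>0\}})/(1+K/2)$, whose
Sharpe ratios depend on the price. Since $L_++L_-=2$, every payoff costs at
least $1$ in one of them. A fair lottery over the payoffs
$2\cdot\mathbf 1_{\{\pm Y_1>0\}}$ has expected logarithmic cost
$\log\{2\sqrt{1+K}/(1+K/2)\}$ in both, which is negative for large $K$. In these
markets randomization lowers even a small investor's worst-case regret. Under
the uniform prior, $Z=1$ is then a fixed point that is not optimal.
\end{remark}

\section{Exact Minimax Regret and Optimal Learning Algorithms}

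We return to a constant $\rho\in\R^d$, with no bound on its size. Let $\varphi$
be the standard normal density on $\R^d$, and let $\sN\sim N(0,I)$.

\subsection{Arbitrary Loss Functions}

For a function $p$ on $\R^d$, put
\[
D_p(\theta)=\log\int\frac{p(x)^2}{\varphi(x-\theta)}\,dx .
\]
If $p$ is a density, this is its R\'enyi divergence of order two from
$N(\theta,I)$. It is convex in $\theta$. Let $\cP$ be the set of probability
densities with $D_p\not\equiv\infty$. The identity
$\varphi(y-\rho)\varphi(y+\rho)=e^{-|\rho|^2}\varphi(y)^2$ shows that
\begin{equation}\label{eq:reflect}
Z=\frac{p(-m-Y_1)}{\varphi(Y_1)}
\quad\Longrightarrow\quad
|\rho|^2+\log\E_\rho Z^2=D_p(\rho-m).
\end{equation}
For $p\in\cP$, let $\pi_p$ be the algorithm that replicates this payoff. It
uses \eqref{eq:feedback} with
$M_t=-\nabla_y\log\E_0[Z\mid Y_t=y]$ at $y=Y_t$. Its regrets do not depend on
$w$. The choice $p=\varphi$ gives the plug-in rule $M_t\equiv m$, for which
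$D_\varphi(\theta)=|\theta|^2$.

The next result compares the volumes of the sets of markets in which two
policies perform well. It holds at all levels of performance simultaneously.

\begin{proposition}\label{prop:sym}
For every $p\in\cP$ there is a radial $\bar p\in\cP$ such that
\[
\operatorname{vol}\{D_{\bar p}\le\varepsilon\}\ge
\operatorname{vol}\{D_p\le\varepsilon\}\quad\text{for all }\varepsilon\ge0 .
\]
In particular, $D_{\bar p}(\sN/\sqrt n)$ is stochastically smaller than
$D_p(\sN/\sqrt n)$ for every $n>0$.
\end{proposition}

A \emph{loss} is a nondecreasing left-continuous function
$\ell:[0,\infty]\to(-\infty,\infty]$ with $\ell(0)<\infty$. It need not be
convex.

\begin{theorem}\label{thm:minimax}
For every $d\ge1$, $n>0$ and loss $\ell$,
\begin{equation}\label{eq:minimax}
\inf_{\cA}\sup_{\rho\in\R^d}\mathbf E_\rho\,\ell(\cR_n)
=\inf_{\cA}\sup_{\rho\in\R^d}\mathbf E_\rho\,\ell(\cT_n)
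=\cV_n(\ell):=\min_{p\in\cP\ \mathrm{radial}}
\E\,\ell\big(D_p(\sN/\sqrt n)\big).
\end{equation}
The minimum exists, and $\pi_p$ attains both infima for any minimizer $p$. Over
successive episodes,
\begin{equation}\label{eq:cumulative}
\inf_{\cA}\sup_{\rho\in\R^d}\mathbf E_\rho\sum_{n=1}^N\ell(\cR_n)
=\sum_{n=1}^N\cV_n(\ell).
\end{equation}
Moreover, under any Gaussian posterior $N(m,I/n)$, the policy
\eqref{eq:reflect} with a minimizing $p$ minimizes the posterior expectation
of $\ell(\cT)$, and the minimum is $\cV_n(\ell)$.
\end{theorem}

The search over all algorithms therefore reduces to the choice of one function
of one variable, and no loss calls for randomization. The tracking regret of
$\pi_p$ has the same law in every market. For the Sharpe regret, the guarantee
holds in every market, and the matching lower bound is obtained from markets
with large $|\rho|$.

\subsection{Closed-Form Solutions}

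For $0<b<1$, let $p_b$ be the density of $N(0,(1-b)I)$. Gaussian integration
gives the regret and the feedback of $\pi_{p_b}$:
\begin{equation}\label{eq:linear}
D_{p_b}(\theta)=\frac{|\theta|^2}{1+b}-\frac d2\log(1-b^2),
\qquad M_t=\frac{m+bY_t}{1-bt}.
\end{equation}
This feedback is an RBMLE, because
\[
M_t=\arg\max_{\rho}\Big\{-\frac{|\rho-m|^2}{2b}
+\Big(\rho\cdot Y_t-\frac t2|\rho|^2\Big)+t|\rho|^2\Big\}.
\]
The first term is the log-likelihood of the history, counted as $1/b$
episodes. The second is that of the current episode. The third is the reward
bias, namely minus the logarithm of the oracle cost over the elapsed time.

\begin{theorem}\label{thm:moments}
Let $n>0$ and $-\infty<q<n$. Let $b\in(0,1)$ be the positive root of
\begin{equation}\label{eq:b}
nb^2+(n+1-2q)b=1 .
\end{equation}
If $q\ne0$, then
\begin{equation}\label{eq:expmoment}
\inf_{\cA}\sup_\rho\frac1q\log\mathbf E_\rho e^{q\cR_n}
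=-\frac d{2q}\log\Big(1-\frac{2q}{n(1+b)}\Big)-\frac d2\log(1-b^2).
\end{equation}
If $q=0$, then
\begin{equation}\label{eq:mean}
\inf_{\cA}\sup_\rho\mathbf E_\rho\cR_n=d\,h_n,\qquad
h_n:=\frac1{n(1+b)}-\frac12\log(1-b^2).
\end{equation}
In each case the policy \eqref{eq:linear} attains the infimum. For $q\ge n$ the
left side of \eqref{eq:expmoment} is infinite. The minimax expected cumulative
regret is exactly $d\sum_{n=1}^Nh_n$, which equals $d\log N+O(d)$.
\end{theorem}

The case $q=-1/2$ gives the best guaranteed mean of
$\{(1+(SR_n)_+^2)/(1+\SRo^2)\}^{1/2}$. For $q=1$, the reduced problem is a
pointwise quadratic minimization of the kind solved by \citet{corcuera}, and
we claim no novelty for that case. The nonconvex range is $q<1$.

Tail probabilities call for a different policy. With $de$ the uniform
probability on the unit sphere, put
\begin{equation}\label{eq:Psi}
\Lambda_r(x)=\int\cosh(r\,e\cdot x)\,de,\qquad
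\Psi_d(r)=\frac{r^2}2-\log\E\frac1{\Lambda_r(\sN)} .
\end{equation}
The function $\Psi_d$ is a continuous increasing bijection of $[0,\infty)$.

\begin{theorem}\label{thm:pac}
Let $\varepsilon>0$ and $r=\Psi_d^{-1}(\varepsilon)$. For every $n>0$,
\[
\inf_{\cA}\sup_\rho\mathbf P_\rho(\cR_n>\varepsilon)=\PP(\chi_d^2>nr^2).
\]
The infimum is attained by replicating the payoff
\begin{equation}\label{eq:sphere}
Z\ \propto\ \frac{e^{-m\cdot Y_1}}{\Lambda_r(m+Y_1)} .
\end{equation}
Hence regret at most $\varepsilon$ can be guaranteed with probability
$1-\delta$ if and only if $n\ge\chi^2_{d,1-\delta}/r^2$, where
$\chi^2_{d,1-\delta}$ is the $(1-\delta)$-quantile of $\chi^2_d$.
\end{theorem}

The rule \eqref{eq:sphere} is optimal for all $n$ and $\delta$ at once. It is
again reward biased. Indeed, it is the Bayesian payoff for the uniform
distribution on the sphere $|\rho-m|=r$, divided by the oracle cost
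$e^{-|\rho|^2}$.

\section{Comparison with Existing Policies}

The plug-in rule has tracking regret distributed as $\chi_d^2/n$. The next
result says how much can be gained over it.

\begin{proposition}\label{prop:two}
For every loss,
$\E\,\ell(\chi_d^2/(2n))\le\cV_n(\ell)\le\E\,\ell(\chi_d^2/n)$.
Moreover, $\Psi_d(r)/r^2$ tends to $1$ as $r\to0$ and to $1/2$ as $r\to\infty$.
\end{proposition}

Thus optimal learning during the episode is worth at most a doubling of the
history, and by Theorem~\ref{thm:pac} the factor two is sharp.
Table~\ref{tab} evaluates \eqref{eq:mean}. The gain is substantial when the
history is short relative to the horizon, and of second order when it is long.

\begin{table}[htbp]
\centering
\caption{Worst-case expected regret per risky asset.}\label{tab}
\begin{tabular}{lcccc}
\toprule
History length $n$ & $1/4$ & $1$ & $4$ & $20$\\
\midrule
Optimal coefficient $b$ & 0.702 & 0.414 & 0.175 & 0.046\\
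Minimax regret $h_n$ & 2.690 & 0.801 & 0.228 & 0.049\\
Plug-in tracking regret $1/n$ & 4.000 & 1.000 & 0.250 & 0.050\\
\bottomrule
\end{tabular}
\end{table}

Randomization at the scale of the posterior has a first-order cost. In
\citet{chen}, $d=1$ and the sampling variance is $V_t=cR_t/(c+2)$, where $R_t$
is the filter variance. This multiplies $Z$ by an independent factor with
second moment $\exp\int_0^1V_tdt$. With the exact posterior variance
$R_t=1/(n+t)$, the worst-case expected tracking regret is therefore at least
\[
h_n+\frac c{c+2}\log\Big(1+\frac1n\Big),
\]
however the actor is trained. For $c=2$ this is asymptotically $3/2$ times the
optimum.

\section{Conclusions}

The logarithmic mean--variance regret is jointly convex in the policy and the
market once policies are written in the right coordinates. This gives the
exact minimax risk of learning in the Black--Scholes market under every loss.
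For bounded hidden drifts, it gives the optimal reward bias and a globally
convergent policy iteration.

The results assume continuous observation and frictionless, unconstrained
trading. Theorem~\ref{thm:bias} concerns exact policy evaluation and does not
cover a sample-based implementation. We have not determined the exact minimax
Sharpe regret over a bounded set of Sharpe ratios, where
\eqref{eq:minimax} is only an upper bound.

\begin{thebibliography}{99}
\small
\bibitem[Au(2026)]{au} A.~Au. Action-space entropy regularization in Bayesian
Markowitz. arXiv:2602.16862, 2026.
\bibitem[Barthe and Wolff(2022)]{barthe} F.~Barthe and P.~Wolff. Positive
Gaussian kernels also have Gaussian minimizers. \emph{Mem. Amer. Math. Soc.},
276, 2022.
\bibitem[B\"auerle and MacKay(2026)]{mackay} N.~B\"auerle and A.~MacKay.
Mean-variance optimization in ambiguous financial markets with learning.
arXiv:2606.11318, 2026.
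\bibitem[B\"auerle and Mahayni(2024)]{mahayni} N.~B\"auerle and A.~Mahayni.
Optimal investment in ambiguous financial markets with learning.
\emph{European J. Oper. Res.}, 315, 2024.
\bibitem[Borell(2000)]{borell} C.~Borell. Diffusion equations and geometric
inequalities. \emph{Potential Anal.}, 12, 2000.
\bibitem[Chen et~al.(2026)]{chen} K.~Chen, X.~Yu, and S.~Zhao. A Bayesian
oriented exploration and reinforcement learning in continuous-time
mean-variance portfolio optimization. arXiv:2611.10759, 2026.
\bibitem[Corcuera and Giummol\`e(1999)]{corcuera} J.~M. Corcuera and
F.~Giummol\`e. A generalized Bayes rule for prediction.
\emph{Scand. J. Statist.}, 26, 1999.
\bibitem[Cox and Leland(2000)]{cox} J.~C. Cox and H.~E. Leland. On dynamic
investment strategies. \emph{J. Econom. Dynam. Control}, 24, 2000.
\bibitem[De~Franco et~al.(2019)]{defranco} C.~De~Franco, J.~Nicolle, and
H.~Pham. Bayesian learning for the Markowitz portfolio selection problem.
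\emph{Int. J. Theor. Appl. Finance}, 22, 2019.
\bibitem[F\"ollmer(1985)]{follmer} H.~F\"ollmer. An entropy approach to the
time reversal of diffusion processes. In \emph{Stochastic Differential
Systems}. Springer, 1985.
\bibitem[Gurevich et~al.(2022)]{gurevich} D.~Gurevich, D.~Goswami, C.~L.
Fefferman, and C.~W. Rowley. Optimal control with learning on the fly: system
with unknown drift. arXiv:2202.03620, 2022.
\bibitem[Huang et~al.(2024)]{huang} Y.~Huang, Y.~Jia, and X.~Y. Zhou.
Mean--variance portfolio selection by continuous-time reinforcement learning:
algorithms, regret analysis, and empirical study. arXiv:2412.16175, 2024.
\bibitem[Jia(2026)]{jia} C.~Jia. Sharp critical minimax laws and no-learning
thresholds in continuous-time adaptive control. arXiv:2609.33154, 2026.
\bibitem[Kan and Zhou(2007)]{kanzhou} R.~Kan and G.~Zhou. Optimal portfolio
choice with parameter uncertainty. \emph{J. Financ. Quant. Anal.}, 42, 2007.
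\bibitem[Karatzas and Shreve(1991)]{ks} I.~Karatzas and S.~E. Shreve.
\emph{Brownian Motion and Stochastic Calculus}. Springer, 2nd edition, 1991.
\bibitem[Kumar and Becker(1982)]{kumarbecker} P.~R. Kumar and A.~Becker. A new
family of optimal adaptive controllers for Markov chains.
\emph{IEEE Trans. Automat. Control}, 27, 1982.
\bibitem[Lehec(2013)]{lehec} J.~Lehec. Representation formula for the entropy
and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.},
49, 2013.
\bibitem[Liang and Barron(2004)]{liang} F.~Liang and A.~Barron. Exact minimax
strategies for predictive density estimation, data compression, and model
selection. \emph{IEEE Trans. Inform. Theory}, 50, 2004.
\bibitem[Markowitz(1952)]{markowitz} H.~Markowitz. Portfolio selection.
\emph{J. Finance}, 7, 1952.
\bibitem[Maruyama and Ohnishi(2016)]{maruyama} Y.~Maruyama and T.~Ohnishi.
Harmonic Bayesian prediction under $\alpha$-divergence. arXiv:1605.05899, 2016.
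\bibitem[McCann(1997)]{mccann} R.~J. McCann. A convexity principle for
interacting gases. \emph{Adv. Math.}, 128, 1997.
\bibitem[Merton(1980)]{merton} R.~C. Merton. On estimating the expected return
on the market. \emph{J. Financ. Econ.}, 8, 1980.
\bibitem[Schneider(2014)]{schneider} R.~Schneider. \emph{Convex Bodies: The
Brunn--Minkowski Theory}. Cambridge University Press, 2nd edition, 2014.
\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. Transportation cost for
Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem[Wang and Zhou(2020)]{wangzhou} H.~Wang and X.~Y. Zhou. Continuous-time
mean--variance portfolio selection: a reinforcement learning framework.
\emph{Math. Finance}, 30, 2020.
\bibitem[Zhou and Li(2000)]{zhouli} X.~Y. Zhou and D.~Li. Continuous-time
mean-variance portfolio selection: a stochastic LQ framework.
\emph{Appl. Math. Optim.}, 42, 2000.
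\end{thebibliography}

\appendix

\section{Convexity and Reward-Bias Proofs}

Time integrals without limits are over $[0,1]$.

\subsection*{Proof of Lemma~\ref{lem:reduce}}

\begin{proof}
If the policy is nowhere admissible, take $Z=1$. Otherwise it is admissible at
some $\rho$. Since $\E_\rho L_\rho^{-2}=e^{\|\rho\|^2}$, the Cauchy--Schwarz
inequality gives $\E_0\{\int(|v|^2+\eta^2)dt\}^{1/2}<\infty$. So wealth is a
$\PP_0$-martingale, and the shortfall $Z$ satisfies $\E_0Z=1$.

Let $Z'=\E_0[Z\mid Y]$. Every $L_\rho$ is a function of $Y$, so conditional
Jensen gives $\E_\rho Z'^2\le\E_\rho Z^2$. Since $\E_0Z'_+\ge1$, the payoff
$Z'_+/\E_0Z'_+$ is at least as good. For constant $\rho$, $L_\rho$ is a function
of $Y_1$, and we may condition on $Y_1$ instead.

Conversely, for a payoff $Z$ write
$Z_t=\E_0[Z\mid\mathcal F^Y_t]=1+\int_0^t\zeta\cdot dY$, and take
$v=(x_0-w)\zeta$. This is \eqref{eq:feedback} with $M_t=-\zeta_t/Z_t$ until
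$Z_t$ hits zero, and the position is zero afterwards. Under $\PP_\rho$, the
drift of $\exp\{2\int_0^t|\rho_s|^2ds\}Z_t^2$ is at least $|\zeta_t|^2/2$. For a
stopping time $\tau$, Bayes' rule and Cauchy--Schwarz give
$Z_\tau^2\le e^{\|\rho\|^2}\E_\rho[Z^2\mid\mathcal F^Y_\tau]$. The stated bound
follows by localization.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
(i) Let $Z$ be a payoff, let $d\mu=Z\,d\PP_0$, and let $M$ be as in the
preceding proof. Under $\mu$ the process $Z_t$ stays positive. By Girsanov's
theorem, $B=-Y-\int_0^\cdot M\,ds$ is a $\mu$-Brownian motion, and
\[
Z=\exp\Big\{-\int M\cdot dY-\frac12\int|M|^2dt\Big\}\qquad\mu\text{-a.s.}
\]
H\"older's inequality gives $Z\in L^{3/2}(\PP_0)$. Hence
$\E_\mu\int|M|^2dt=2\E_0[Z\log Z]<\infty$ by the entropy identity of
\citet{follmer}; see also \citet{lehec}. Substituting $dY=-dB-M\,dt$, we get
\begin{equation}\label{eq:key}
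e^{\|\rho\|^2}ZL_\rho
=\exp\Big\{\int(M-\rho)\cdot dB+\frac12\int|M-\rho|^2dt\Big\}
\qquad\mu\text{-a.s.}
\end{equation}
Since $\E_\rho Z^2=\E_\mu[ZL_\rho]$, this proves $\cT_Z(\rho)=\Phi(M-\rho)$.

For a countable family we use the Yamada--Watanabe construction
\citep[Section~5.3.D]{ks}. Draw $B$ from Wiener measure. Given $B$, draw the
paths $Y^i$ independently from their conditional laws under $\mu_i$. The
conditional law of $Y^i$ on $[0,t]$ depends only on $B$ on $[0,t]$. So $B$
remains a Brownian motion in the joint filtration, and each $(B,Y^i,M^i)$ keeps
its law.

If $Z=f(Y_1)$, then $M_t=-\nabla\log F(t,Y_t)$, where
$F(t,y)=\E f(y+\sqrt{1-t}\,\sN)$ is positive and smooth on $[0,1)\times\R^d$.
The equation $dY=\nabla\log F(t,Y)dt-dB$ has a locally Lipschitz drift there.
Pathwise uniqueness holds, so $Y$ and $M$ are adapted to $B$.

(ii) Fix $\rho$, and put $c=M-\rho$ and
$\mathcal E=\exp\{-\int c\cdot dB-\frac12\int|c|^2dt\}$. For every measurable
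$g\ge0$ on path space,
\begin{equation}\label{eq:girsanov}
\E\Big[\mathcal E\,g\Big(B+\int_0^\cdot c\,ds\Big)\Big]\le\E g(B).
\end{equation}
Indeed, Girsanov's theorem gives equality when $c$ is set to zero from the time
at which $\int_0^t|c|^2ds$ reaches $k$. Restrict the left side of that equality
to the event $\{\int|c|^2dt<k\}$ and let $k\to\infty$.

Put $Y'=-B-\int_0^\cdot M\,ds$. For $h\ge0$, Cauchy--Schwarz and
\eqref{eq:girsanov} give
\[
\big(\E h(Y')\big)^2\le\E[\mathcal E^{-1}]\,\E[\mathcal E\,h(Y')^2],
\qquad
\E[\mathcal E\,h(Y')^2]\le\E_{-\rho}h(Y)^2 .
\]
As $\mathcal E>0$, the second inequality shows that the law of $Y'$ has a
density $Z$ with respect to $\PP_0$. Since $\E\mathcal E^{-1}=e^{\Phi(c)}$,
duality in $L^2(\PP_{-\rho})$ yields $\E_0[Z^2/L_{-\rho}]\le e^{\Phi(c)}$. It
remains to note that $1/L_{-\rho}=e^{\|\rho\|^2}L_\rho$.

(iii) Apply (ii) to $M=\sum_i\lambda_iM^i$ and use the convexity of $\Phi$.
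\end{proof}

\subsection*{Proof of Theorem~\ref{thm:bias}}

\begin{proof}
\emph{Step 1: bounds.}
Since $\cT_Z\ge0$, every payoff has $J_Z\ge e^{-C^2}$. For a model $\nu$,
Jensen's inequality gives $\E_0L_\nu^{-1}\ge1$ and
$Z_\nu^2\le\int L_{\rho'}^{-2}\nu(d\rho')$. Also
$\E_0[L_{\rho'}^{-2}L_\rho]=\exp\{3\|\rho'\|^2-2\langle\rho,\rho'\rangle\}$.
Therefore
\begin{equation}\label{eq:Jbounds}
-C^2\le\log J_{Z_\nu}(\vartheta)\le5C^2\quad\text{for all models }\nu,\vartheta .
\end{equation}
This includes the payoff $1=Z_{\delta_0}$.

\emph{Step 2: existence and uniqueness.}
Represent a minimizing sequence for $I$ on one space by
Theorem~\ref{thm:convex}(i). On the corresponding $\HH$, put
\[
\mathcal I(M)=\int\log\Big(\int e^{\Phi(M-\rho)-\|\rho\|^2}\vartheta(d\rho)\Big)
\Pi(d\vartheta).
\]
By H\"older's inequality, $\mathcal I$ is convex, and strictly so where finite.
It is lower semicontinuous by Fatou's lemma, and
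$\mathcal I(M)\ge\frac12(\|M\|-C)_+^2-C^2$. So it attains its minimum, which is
at most $\inf I$. Theorem~\ref{thm:convex}(ii) turns a minimizer of
$\mathcal I$ into a minimizer $Z^*$ of $I$.

If two payoffs minimize $I$, represent them on one space. Their processes must
coincide, since otherwise the midpoint would give a better payoff. Hence the
payoffs coincide.

\emph{Step 3: the minimizer is a fixed point.}
Let $I(Z)<\infty$. For any payoff $Z'$, the integral $\int(J_{Z'}/J_Z)d\Pi$ is a
fixed positive multiple of $J_{Z'}(\nu)$, with $\nu$ as in \eqref{eq:update}.
It is therefore minimized only by $Z'=\mathsf U(Z)$. Jensen's inequality gives
\begin{equation}\label{eq:descent}
I(\mathsf U(Z))-I(Z)\le\log\int\frac{J_{\mathsf U(Z)}}{J_Z}d\Pi
\le\log\int\frac{J_{Z'}}{J_Z}d\Pi .
\end{equation}
Taking $Z'=Z$ shows that $I(\mathsf U(Z))<I(Z)$ unless $\mathsf U(Z)=Z$. Hence
$\mathsf U(Z^*)=Z^*$, and \eqref{eq:Jbounds} applies to $Z^*$.

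\emph{Step 4: global convergence.}
Let $Z$ be of the form $Z_\nu$. Put $\Delta=\log(J_{Z^*}/J_Z)$ and
$g(Z)=I(Z)-I(Z^*)=-\int\Delta\,d\Pi$. By \eqref{eq:Jbounds}, $|\Delta|\le6C^2$.
For $t\in[0,1]$, Theorem~\ref{thm:convex}(iii) and H\"older's inequality give a
payoff $Z'$ with $J_{Z'}\le J_Z^{1-t}J_{Z^*}^t$ in every model. Inserting it in
\eqref{eq:descent} and using Hoeffding's lemma, we obtain
\[
g(\mathsf U(Z))\le g(Z)+\log\int e^{t\Delta}d\Pi\le(1-t)g(Z)+18C^4t^2 .
\]
If $Z$ is a fixed point, dividing by $t$ and letting $t\downarrow0$ gives
$g(Z)=0$, so $Z=Z^*$. For the iterates, take $t=2/(k+2)$ at step $k$, as in the
analysis of the Frank--Wolfe method. Then $g(Z_1)\le18C^4$. The claimed rate
follows by induction from $(k+1)/(k+2)^2\le1/(k+3)$.
\end{proof}

\section{Minimax Proofs and Auxiliary Estimates}

From now on $\HH$ is built on Wiener space, and vectors in $\R^d$ are identified
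with constant processes. For $a\in\HH$ put $\xi^a_t=B_t+\int_0^ta_sds$. We use
Theorem~\ref{thm:convex} together with \eqref{eq:reflect} at $m=0$, in the
following form.
\begin{itemize}
\item[(A)] For each $p\in\cP$ there is $a\in\HH$ with $\xi_1^a\sim p$ and
$D_p(\theta)=\Phi(a-\theta)$ for all $\theta$.
\item[(B)] For each $a\in\HH$, the variable $\xi_1^a$ has a density $p$, and
$D_p(\theta)\le\Phi(a-\theta)$ for all $\theta$.
\end{itemize}
For (B), condition the density from Theorem~\ref{thm:convex}(ii) on $Y_1$. If
$\bar x$ is the mean of $p\in\cP$, then $\bar x=\E\int a\,dt$ in (A), and so
\begin{equation}\label{eq:half}
D_p(\theta)\ge\tfrac12\|a-\theta\|^2\ge\tfrac12|\bar x-\theta|^2 .
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:sym}}

\begin{proof}
The orthogonal group acts on $\HH$ by $c^O(B)=Oc(O^{-1}B)$. This action is
linear and isometric, preserves $\Phi$, and sends a constant $\theta$ to
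$O\theta$. The map $O\mapsto c^O$ is continuous, as one sees by approximating
$c$ with bounded continuous simple processes.

Take $a$ from (A), and let $\bar a=\int a^O\,dO$, a Bochner integral with
respect to Haar measure. Since $\bar a$ is invariant, $\xi_1^{\bar a}$ has a
radial density $\bar p$. Note that $\bar p$ does not depend on $\varepsilon$.

Suppose that $K=\{D_p\le\varepsilon\}$ is nonempty. It is convex and closed, and
it is bounded by \eqref{eq:half}. Fix a unit vector $e_1$. For each $O$, let
$k(O)$ be the lexicographically smallest maximizer of $e_1\cdot Ok$ over
$k\in K$. Put $\bar\theta=\int Ok(O)\,dO$. By (B) and Jensen's inequality,
\[
D_{\bar p}(\bar\theta)\le\Phi\Big(\int(a-k(O))^O\,dO\Big)
\le\int\Phi(a-k(O))\,dO\le\varepsilon .
\]
In particular $\bar p\in\cP$. The function $D_{\bar p}$ is radial and convex, so
$\{D_{\bar p}\le\varepsilon\}$ is a centered ball of radius at least
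\[
|\bar\theta|\ge e_1\cdot\bar\theta=\int\max_{k\in K}(e\cdot k)\,de .
\]
Urysohn's inequality \citep{schneider} states that, for a compact convex $K$,
the last integral is at least the radius of the ball with the volume of $K$.
This proves the first claim. The second follows because centered balls
maximize the measure $N(0,I/n)$ among sets of a given volume.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:minimax}}

The best scale $\lambda$ in \eqref{eq:scale} depends on the true $\rho$. The
next lemma shows that this dependence gives no advantage when $|\rho|$ is
large.

\begin{lemma}\label{lem:compact}
Let $|m_j|\to\infty$, and let $\cR^j$ be the Sharpe regrets of arbitrary
policies. There are a subsequence and $p\in\cP$ such that, along it,
\[
\liminf_j\cR^j(m_j+\theta)\ge D_p(\theta)\quad\text{for every }\theta\in\R^d .
\]
\end{lemma}

\begin{proof}
If $\cR^j(m_j+\theta)\to\infty$ for every $\theta$, take $p=\varphi$. Otherwise
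pass to a subsequence on which $\cR^j(m_j+\theta_0)$ is bounded, for some
$\theta_0$. For large $j$ it is less than $|m_j+\theta_0|^2$. The policy is then
admissible at $m_j+\theta_0$, so its gain satisfies $\E_0G_j=0$. Put
\[
\varphi_j(x)=\varphi(m_j+x),\qquad
g_j(x)=\E_0[G_j\mid Y_1=-m_j-x]\,\varphi_j(x).
\]
Whenever $\cR^j(m_j+\theta)<|m_j+\theta|^2$, the minimizer $\lambda$ in
\eqref{eq:scale} is positive. Conditional Jensen and \eqref{eq:reflect}, which
holds for signed $p$, then give
\begin{equation}\label{eq:signed}
D_{\varphi_j-\lambda g_j}(\theta)\le\cR^j(m_j+\theta).
\end{equation}

Let $p_j=\varphi_j-\lambda_jg_j$ be this function for $\theta=\theta_0$. It has
integral one. The sequence is bounded in $L^2(dx/\varphi(x-\theta_0))$, and hence
in $L^1$. Pass to a subsequence that converges weakly in the former space to
some $\tilde p$. It also converges weakly in $L^1$, so $\int\tilde p=1$. This is
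the subsequence of the lemma.

Fix $\theta$ for which the lower limit $l$ is finite, and take a further
subsequence that realizes it. Let $p_j'=\varphi_j-\lambda_j'g_j$ satisfy
\eqref{eq:signed} at $\theta$. With $\epsilon_j=1-\lambda_j'/\lambda_j$,
\[
p_j'-p_j=\epsilon_j(\varphi_j-p_j).
\]
Integrate over the unit ball centered at $-m_j$. The integrals of $p_j$ and
$p_j'$ tend to zero by Cauchy--Schwarz. That of $\varphi_j$ is a positive
constant. Hence $\epsilon_j\to0$, and $p_j'\to\tilde p$ weakly in $L^1$.

The sequence $p_j'$ is bounded in $L^2(dx/\varphi(x-\theta))$, so it converges
weakly to $\tilde p$ there too. Lower semicontinuity of the norm gives
$D_{\tilde p}(\theta)\le l$. Finally, $p=\tilde p_+/\int\tilde p_+$ satisfies
$D_p\le D_{\tilde p}$ and belongs to $\cP$.
\end{proof}

\begin{proof}[Proof of the theorem]
We may assume $\ell(0)=0$. Let
$\cV=\inf_{p\in\cP}\E\,\ell(D_p(\sN/\sqrt n))$.

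\emph{Step 1: attainment and the upper bound.}
Take a minimizing sequence $p_j$ and any $|m_j|\to\infty$. Apply
Lemma~\ref{lem:compact} to the policies \eqref{eq:reflect} built from
$(p_j,m_j)$. Since $\cR^j(m_j+\theta)\le D_{p_j}(\theta)$ and $\ell$ is
nondecreasing and lower semicontinuous, Fatou's lemma shows that the resulting
$p$ attains $\cV$. By Proposition~\ref{prop:sym} we may take $p$ radial. So
$\cV=\cV_n(\ell)$.

Under $\pi_p$ we have $\cR_n\le\cT_n=D_p(\rho-m)$, and $\rho-m\sim N(0,I/n)$ for
every $\rho$. This proves the upper bounds in \eqref{eq:minimax} and
\eqref{eq:cumulative}. By Lemma~\ref{lem:reduce} and \eqref{eq:reflect}, every
policy satisfies $\cT(\rho)\ge D_{p'}(\rho-m)$ for some $p'\in\cP$ and all
$\rho$. This proves the statement on Gaussian posteriors.

\emph{Step 2: the lower bound.}
Let $\underline\cV(k)$ be the infimum of $\E\,\ell(\cR(m'+\sqrt s\,\sN))$ over
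all policies, all $|m'|\ge k$, and all $s>0$ with $|s-1/n|\le1/k$. It is
nondecreasing in $k$. Apply Lemma~\ref{lem:compact} to a sequence of
near-minimizers. The densities of $N(0,sI)$ converge pointwise to that of
$N(0,I/n)$, so Fatou's lemma gives $\lim_k\underline\cV(k)\ge\cV$.

Now give $\rho$ the prior $N(0,jI)$. Past actions are functions of past returns
and independent draws, so they do not affect the posterior. It equals
$N(m',s_jI)$, where $s_j=(n+1/j)^{-1}\to1/n$ and $m'\sim N(0,(j-s_j)I)$. For
fixed $k$ and large $j$, the Bayes risk of every algorithm is at least
$\PP(|m'|\ge k)\,\underline\cV(k)$. Letting $j\to\infty$ and then $k\to\infty$
shows that the lower limit of the Bayes risks is at least $\cV$.

Together with $\cR_n\le\cT_n$, this proves \eqref{eq:minimax}. The same priors
work for every $n$, so summing gives \eqref{eq:cumulative}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:moments}}

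Fix $b\in(0,1)$. Write $D_b=D_{p_b}$ and
$\Pi_b=N\big(0,\frac{b(1+b)}{1-b}I\big)$.

\begin{lemma}\label{lem:gauss}
Let $(\theta,\theta')$ be square-integrable random vectors with
$\theta\sim\Pi_b$. For every $p\in\cP$,
\[
\E D_p(\theta')\ge\E D_b(\theta')-\frac{\E|\theta'-\theta|^2}{1+b}.
\]
\end{lemma}

\begin{proof}
Let $a$ and $a^*$ represent $p$ and $p_b$ as in (A), and put $\xi=\xi^{a^*}$. By
\eqref{eq:linear} with $m=0$ and $Y=-\xi$,
\[
a_t^*=-\frac{b\,\xi_t}{1-bt}=-b\int_0^t\frac{dB_s}{1-bs}.
\]
So $a^*$ is a martingale. Define
\[
\omega(x,\theta)=e^{-D_b(\theta)}\frac{p_b(x)}{\varphi(x-\theta)} .
\]
Completing squares gives two facts.
\begin{itemize}
\item For each $\theta$, $\omega(x,\theta)p_b(x)dx$ is a Gaussian probability
measure with mean $-\frac{1-b}{1+b}\theta$.
\item For each $x$, $\omega(x,\theta)\Pi_b(d\theta)$ is the Gaussian probability
measure $N\big(-\frac b{1-b}x,\frac b{1-b}I\big)$.
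\end{itemize}

Given $(\theta,\theta')$, draw $B$ with density $\omega(\xi_1,\theta)$ relative
to Wiener measure, and let $\widetilde\E$ denote the joint expectation. By the
second fact, $B$ has the Wiener law unconditionally, and
$\widetilde\E[\theta\mid B]=a_1^*$. By the first fact,
$\widetilde\E[\xi_1-\theta\mid\theta,\theta']=-2\theta/(1+b)$.

By \eqref{eq:key}, $\omega(\xi_1,\theta)$ is the normalized exponential in the
definition of $\Phi(a^*-\theta)$. Put $\alpha=a-a^*$ and $\beta=\theta'-\theta$.
Expanding the exponent of $\Phi(a-\theta')$ around $a^*-\theta$ gives
\[
D_p(\theta')-D_b(\theta)
=\log\widetilde\E\Big[\exp\Big\{S+\frac12\int|\alpha_t-\beta|^2dt\Big\}
\,\Big|\,\theta,\theta'\Big]
\ge\widetilde\E[S\mid\theta,\theta'],
\]
where
\[
S=\int\alpha_t\cdot dB_t+\int\alpha_t\cdot(a_t^*-\theta)\,dt
-\beta\cdot(\xi_1-\theta).
\]
All three terms are integrable, because $B$ has the Wiener law. The first has
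mean zero. The second has mean $\E\int\alpha_t\cdot(a_t^*-a_1^*)dt$, which
vanishes because $\alpha$ is adapted and $a^*$ is a martingale. The third has
mean $2\E[\beta\cdot\theta]/(1+b)$. The lemma follows from
$D_b(\theta')=D_b(\theta)+(2\beta\cdot\theta+|\beta|^2)/(1+b)$.
\end{proof}

\begin{proof}[Proof of the theorem]
Apply Theorem~\ref{thm:minimax} with $\ell(x)=e^{qx}/q$, or with $\ell(x)=x$ if
$q=0$. Let $\Pi=N(0,I/n)$. The positive root of \eqref{eq:b} is less than one
exactly when $q<n$. The equation can be written as
\[
n-\frac{2q}{1+b}=\frac{1-b}{b(1+b)},
\]
which says that $\Pi_b\propto e^{qD_b}\Pi$. We show that $p_b$ is a minimizer.
The values \eqref{eq:expmoment} and \eqref{eq:mean} then follow from
\eqref{eq:linear}.

For $q=0$, this is Lemma~\ref{lem:gauss} with $\theta'=\theta$. For $q\ne0$ and
$p\in\cP$, put
\[
A=\frac{\int e^{qD_p}d\Pi}{\int e^{qD_b}d\Pi}=\int e^{q(D_p-D_b)}d\Pi_b .
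\]
If $q>0$, Jensen's inequality and the same case of the lemma give $A\ge1$, as
required.

If $q<0$, we need $A\le1$. Let $\Pi'=A^{-1}e^{q(D_p-D_b)}\Pi_b$. This measure is
proportional to $e^{qD_p}\Pi$, so it has finite second moment and
$\int D_p\,d\Pi'<\infty$. The inequality of \citet{talagrand} states that
$\mathcal W_2^2(\Pi',N(0,sI))\le2s\,\KL(\Pi'\Vert N(0,sI))$, where
$\mathcal W_2$ is the quadratic Wasserstein distance. Apply it, and apply
Lemma~\ref{lem:gauss} to an optimal coupling of $\Pi_b$ and $\Pi'$. With
$\mathcal W_2=\mathcal W_2(\Pi',\Pi_b)$, we get
\[
\log A=-|q|\int(D_p-D_b)d\Pi'-\KL(\Pi'\Vert\Pi_b)
\le\frac{|q|}{1+b}\mathcal W_2^2
-\Big(\frac n2+\frac{|q|}{1+b}\Big)\mathcal W_2^2\le0 .
\]

For $q\ge n$, \eqref{eq:half} gives $\int e^{qD_p}d\Pi=\infty$ for every $p$.
The cumulative statement follows from \eqref{eq:cumulative}. Indeed, for $q=0$
we have $b<1/n$, and comparison with $p=\varphi$ gives
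$1/n-1/n^2\le h_n\le1/n$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:pac}}

\begin{proof}
Use Theorem~\ref{thm:minimax} with $\ell(x)=\mathbf 1_{\{x>\varepsilon\}}$. Let
$p$ be radial and $|\theta|=s$. Averaging over the sphere and applying
Cauchy--Schwarz gives
\[
e^{D_p(\theta)}=e^{s^2/2}\int\frac{p^2\Lambda_s}{\varphi}\,dx
\ge\frac{e^{s^2/2}}{\int\varphi/\Lambda_s\,dx}=e^{\Psi_d(s)},
\]
with equality for $p\propto\varphi/\Lambda_s$. So $\{D_p\le\varepsilon\}$ lies in
the centered ball of radius $r$. For $p\propto\varphi/\Lambda_r$ it contains the
boundary sphere, and by convexity the whole ball. Therefore
$\cV_n(\ell)=\PP(|\sN|^2>nr^2)$. Inserting this $p$ in \eqref{eq:reflect} gives
\eqref{eq:sphere}.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:two}}

\begin{proof}
The upper bound is the choice $p=\varphi$. The lower bound is \eqref{eq:half},
since a radial density in $\cP$ has mean zero.

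We have $\Lambda_r\ge1$ and $\E\Lambda_r(\sN)=e^{r^2/2}$. As $r\to0$, also
$\E(\Lambda_r(\sN)-1)^2=O(r^4)$. Hence $\E[1/\Lambda_r(\sN)]=1-r^2/2+O(r^4)$ and
$\Psi_d(r)=r^2+O(r^4)$. Finally, $\Lambda_r(x)\le e^{r|x|}$ and Jensen's
inequality give $r^2/2\le\Psi_d(r)\le r^2/2+r\,\E|\sN|$, which yields the limit
as $r\to\infty$.
\end{proof}

\end{document}
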